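# IRREDUCIBLE AMBIGUITY: WHAT INFINITE DATA LEAVE UNDETERMINED UNDER FINITE ADDITIVITY

Claude

*Autonomous unpublished manuscript*

A decision maker sees an infinite i.i.d. sample from an unknown finitely additive probability, as in Al-Najjar (2009), and evaluates a menu of acts with payoffs in [0, 1]. I assume that the menu is indexed by a complete separable metric space and that the payoff at each outcome is continuous in the index. For each true distribution, I compute the least ambiguity about expected payoffs left by nonrandomized procedures that almost surely retain the truth. One procedure attains this amount under all distributions at once. None improves on it by a fixed margin, with positive inner probability, under even one distribution. The worst case is the supremum of the margins at which uncountably many acts are logically independent. For an analytic family of events on a countable outcome space, ambiguity can therefore be eliminated if and only if the family has no uncountable independent subfamily.

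KEYWORDS: Statistical ambiguity, finite additivity, identification, logical independence.

## 1. INTRODUCTION

CAN DISAGREEMENT SURVIVE an unlimited amount of shared evidence? Al-Najjar (2009) gives two answers. With countably additive probabilities on a complete separable metric space, a frequentist learns the true distribution (his Theorem 3). With finitely additive probabilities on all subsets of an infinite set, some distribution defeats every learning strategy (his Theorem 4).

A learning strategy is a particular kind of inference. It lists uniformly learnable families of events before any data arrive, measures their frequencies, and deduces what it can about other events. Part of the resulting ambiguity might be due to this method. Moreover, a decision maker usually cares about a specific menu of acts, and the two theorems do not say which menus remain ambiguous or by how much.

This paper answers these questions for *regular* menus: those indexed by a complete separable metric space, with payoffs in [0, 1] that are continuous in the index. The outcome space needs no structure. When it is countable, bets on any analytic family of events form a regular menu. I allow every nonrandomized procedure that almost surely retains the true distribution, whatever that distribution is.

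Section 2 describes the setting. In Section 3, I define an index $a(P)$ and show that it is the exact amount of ambiguity that cannot be removed when the truth is $P$ (Theorem 1). The lower bound holds at every $P$, even for a procedure designed with that $P$ in mind. A single procedure, which uses the data to decide what to measure next, attains the bound everywhere.

Theorem 2 computes the worst case of $a(P)$. In Vapnik–Chervonenkis (VC) theory, learning is obstructed by arbitrarily large *finite* sets of logically independent events. For regular menus and infinite data, the only obstruction is an *uncountable* independent set. This criterion goes well beyond what learning strategies deliver: on a countable outcome space, they make only countably many events unambiguous (Proposition 1). Two examples show that the criterion fails if either part of regularity is dropped. Section 4 turns to decisions, and the Appendix contains the proofs.

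The closest work in statistics is van Handel (2013). For separable classes under countably additive laws, he relates uniform convergence to finite bracketing and to the absence of a suitably independent sequence. Adams and Nobel (2012) prove related approximation results for VC classes, and Alon, Hanneke, Moran, and Waknine (2026) study the optimal scale of uniform convergence. Uniform approximation of finitely additive measures by frequencies is studied in model theory; see Conant, Gannon, and Hanson (2026). These papers concern uniform approximation, whereas the question here is what any procedure can identify. Ideas borrowed from other work are credited where they are used.

## 2. INFERENCE FROM INFINITE SAMPLES

### 2.1. *Outcomes, Samples, and Menus*

Let $X$ be a nonempty set and $\mathcal P$ the set of finitely additive probabilities on $2^X$. For a bounded function $g$, write $Pg=\int g\,dP$. I identify ultrafilters with $\{0,1\}$-valued probabilities.

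A sample is a point $s=(x_1,x_2,\ldots)$ of $S=X^{\mathbb N}$, which carries the product of the discrete topologies. Its first $t$ terms form the history $s^t$, and its sample averages are

$$\nu^t g=\frac1t\sum_{i\le t}g(x_i).$$

As in Al-Najjar (2009), samples are drawn from the strategic product $P^\infty$, reviewed in App. A.1. The *inner probability* of a set $\Omega\subset S$ is the supremum of $P^\infty(E)$ over closed $E\subset\Omega$. It equals $P^\infty(\Omega)$ when $\Omega$ is Borel. A property holds *$P$-almost surely* ($P$-a.s.) if it holds on a set of inner probability 1.

A *menu* is a family of acts $f_\theta:X\to[0,1]$ indexed by a nonempty set $\Theta$. An event is identified with the bet that pays its indicator.

**DEFINITION 1:** A menu is *regular* if $\Theta$ is a complete separable metric space and $\theta\mapsto f_\theta(x)$ is continuous for each $x\in X$.

No uniformity in $x$ is required. If $X$ is countable, the regular menus of events are exactly the nonempty analytic subsets of the compact metric space $2^X$. These include all nonempty Borel subsets.

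### 2.2. *Procedures and Their Ambiguity*

**DEFINITION 2:** A *procedure* is any map $\mu$ from samples to subsets of $\mathcal P$. It is *valid* if, for every $P\in\mathcal P$, we have $P\in\mu(s)$, $P$-a.s.

Validity is part of what Al-Najjar's Theorem 2 asserts for the belief sets of his learning strategies. The *ambiguity* of a set $M\subset\mathcal P$ on the menu is

$$\Delta(M)=\sup_{\theta\in\Theta}\ \sup_{p,q\in M}|pf_\theta-qf_\theta|,\qquad \Delta(\emptyset)=0.$$

**DEFINITION 3:** Beliefs on a menu *can be made determinate* if some valid procedure satisfies $\Delta(\mu(s))=0$, $P$-a.s., for every $P$.

These notions concern the whole infinite sample. They carry no finite-sample guarantee.

### 2.3. *An Informal Preview*

Let $X$ be the rationals in $[0,1]$, and consider bets on the events $\{x\le r\}$ with $r$ real. The decision maker can first measure the probabilities of the events with rational $r$. These determine the others, except at irrational numbers $r$ around which positive mass is concentrated. Finite additivity allows such mass to lie just below $r$ or just above it.

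There are only countably many exceptional numbers, and the first round of measurement locates them. She can now return to the same data and measure the corresponding events. This removes all ambiguity, although she could not have named those events beforehand.

Now let the menu contain all subsets of $\mathbb N$, and suppose the truth gives each integer probability zero. Grouping together events that agree on a long initial segment achieves nothing, because the members of a group can still differ on a set of probability 1.

The general procedure groups nearby acts, measures their upper and lower envelopes, sets aside the groups whose envelopes are close, and repeats. The main result says that when this process stalls, no other method can do better.

## 3. THE AMOUNT OF AMBIGUITY THAT MUST REMAIN

### 3.1. *An Exact Bound at Every Distribution*

Fix a regular menu. For nonempty $V\subset\Theta$, define

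$$u_V(x)=\sup_{\theta\in V}f_\theta(x),\qquad l_V(x)=\inf_{\theta\in V}f_\theta(x).$$

A *portion* of a closed set $K\subset\Theta$ is a nonempty relatively open subset of $K$.

**DEFINITION 4:** The *irreducible ambiguity* at $P$ is

$$a(P)=\sup_{\substack{K\subset\Theta\\ \text{closed, nonempty}}}\ \ \inf_{V\text{ a portion of }K}P(u_V-l_V).$$

**THEOREM 1:** *Fix a regular menu.*

*(i) There is a valid procedure $\mu^*$ such that, for every $P$,*

$$\Delta(\mu^*(s))=a(P),\qquad P\text{-a.s.}$$

*(ii) For every valid procedure $\mu$, every $P$, and every $c<a(P)$, the set $\{s:\Delta(\mu(s))\le c\}$ has inner probability zero under $P$.*

*(iii) For every $P$,*

$$\sup_{\theta}\Big(\limsup_t\nu^tf_\theta-\liminf_t\nu^tf_\theta\Big)=a(P),\qquad P\text{-a.s.}$$

Part (iii) says that irreducible ambiguity is observable. It is the largest persistent oscillation of sample averages in the menu. Walley and Fine (1982) connect fluctuating frequencies with imprecise probabilities. Here the fluctuations arise under a single i.i.d. law, and they measure the limit of all inference.

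If $P$ is countably additive on a $\sigma$-algebra that makes the acts measurable, dominated convergence gives $a(P)=0$. The next example shows what the index measures otherwise.

**EXAMPLE 1:** Let $X$ be countable and let the menu consist of all events. Then

$$a(P)=1-\sum_xP(\{x\}).$$

Indeed, every nonempty closed set has a portion whose members agree on a given finite set $D$, so $a(P)\le1-P(D)$. For the reverse inequality take $K=2^X$. Each of its portions satisfies $u_V-l_V=1$ outside a finite set.

Thus the maximal ambiguity of 1 remains under every distribution that vanishes on points. By comparison, Al-Najjar's Corollary 1 exhibits disagreement of up to 1/2, at a particular distribution, for inference based on uniformly learnable families.

### 3.2. *The Worst Case and the Boundary of Determinacy*

**DEFINITION 5:** Let $\alpha<\beta$. A set $T\subset\Theta$ is *$(\alpha,\beta)$-independent* if, for all disjoint finite $T_0,T_1\subset T$, some outcome $x$ satisfies

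$$f_\theta(x)\le\alpha\ \text{ for }\theta\in T_0,\qquad f_\theta(x)\ge\beta\ \text{ for }\theta\in T_1.$$

Let $\gamma$ be the supremum of $\beta-\alpha$ over all pairs for which an *uncountable* such set exists. Put $\gamma=0$ if there is none.

For events, this is ordinary logical independence. The number $\gamma$ makes no reference to probabilities or to the topology of $\Theta$.

**THEOREM 2:** *For every regular menu,*

$$\sup_{P\in\mathcal P}a(P)=\gamma.$$

*In particular, beliefs can be made determinate if and only if $\gamma=0$.*

For menus of events, $\gamma$ is either 0 or 1. This gives a dichotomy.

**COROLLARY 1:** *Let $X$ be countable and $\mathcal C\subset2^X$ nonempty and analytic. If every independent subfamily of $\mathcal C$ is countable, beliefs on $\mathcal C$ can be made determinate. Otherwise, there is a distribution $P$ with $a(P)=1$.*

**EXAMPLE 2:** Let $X=\Theta=\mathbb R^d$ and $f_\theta(x)=\varphi(\theta\cdot x)$, where $\varphi:\mathbb R\to[0,1]$ is continuous and nondecreasing. Think of $\theta$ as a portfolio and $x$ as a vector of returns. Since $m$ half-spaces produce only $O(m^d)$ membership patterns, independent sets are finite. The expected utilities of all portfolios are therefore identified, even if the truth puts mass at infinity.

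### 3.3. *Comparison With Learning Strategies*

In Al-Najjar (2009), a family $\mathcal D$ is *$\varepsilon$-uniformly learnable* with $t$ observations if

$$P^\infty\Big\{\sup_{A\in\mathcal D}|\nu^t(A)-P(A)|<\varepsilon\Big\}>1-\varepsilon\quad\text{for all }P.$$

A learning strategy is an increasing sequence of such families $\mathcal C_n$, with $\varepsilon_n\to0$. Its belief set does not distinguish probabilities that agree on $\bigcup_n\mathcal C_n$. Say that a sequence $(\mathcal C_n)$ *fails on* $\mathcal C$ if two probabilities agree on $\bigcup_n\mathcal C_n$ but assign 0 and 1 to some event in $\mathcal C$.

**PROPOSITION 1:** *Let $X$ be countably infinite.*

*(i) A family that is $\varepsilon$-uniformly learnable for some $\varepsilon<1$ is countable. Every learning strategy fails on every uncountable family.*

*(ii) There is a compact family $\mathcal C\subset2^X$ on which beliefs can be made determinate, but on which every increasing sequence of families of finite VC dimension fails.*

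Part (i) calls for a correction. At the start of his Section 3, Al-Najjar states that the VC theorem carries over to the finitely additive model. Its sufficiency half does not: the family in Section 2.3 has finite VC dimension and is uncountable. Such failures for ordered families are familiar in model theory. His Theorem 4 is unaffected.

Part (ii) shows that the gap between learning strategies and optimal inference would remain even if all VC families were admitted.

### 3.4. *The Role of Regularity*

One conclusion requires no assumption on the index set.

**THEOREM 3:** *For an arbitrary menu, beliefs can be made determinate if and only if, for every $P$, the following holds $P$-a.s.: $\nu^tf_\theta\to Pf_\theta$ for all $\theta$ simultaneously.*

This has no counterpart in the countably additive model. There, beliefs on all Borel sets are determinate, although the range of a sample from a continuous law is a null Borel set with frequency 1.

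The following examples have $\gamma=0$, yet beliefs cannot be made determinate.

**EXAMPLE 3—Continuity Cannot Be Replaced by Borel Measurability:** Let $X=\Theta$ be the Polish space of pairs consisting of an injective real sequence and a linear order on $\mathbb N$. Each pair describes a countable set of reals with a linear order of its own. Write $x\preceq\theta$ if the ordered set described by $x$ is an initial segment of the one described by $\theta$. This relation is Borel, since it is defined from equalities of coordinates and the two orders by quantifying over integers.

Put $A_\theta=\{x:x\preceq\theta\}$. Two points in the same $A_\theta$ are comparable, and $\preceq$ is transitive. So no pair of points is shattered, and no four of these events are independent.

An injective $\omega_1$-sequence of reals gives a strictly increasing chain $Y=\{y_\xi:\omega\le\xi<\omega_1\}$ in $X$. Let $P$ be an ultrafilter containing every cocountable subset of $Y$. Almost surely the sample lies in $Y$, and hence in some $A_{y_\xi}$. That event has frequency 1 and probability 0. By Theorem 3, beliefs cannot be made determinate.

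**EXAMPLE 4—Completeness Cannot Be Dropped:** By transfinite induction, choose sets $A_\xi\subset\mathbb N$, $\xi<\omega_1$, such that $A_\xi\setminus A_\eta$ is finite and $A_\eta\setminus A_\xi$ is infinite whenever $\xi<\eta$. Index this family by itself, as a subspace of $2^{\mathbb N}$. The index space is separable metric and payoffs are continuous.

There is no infinite independent subfamily, because in such a family all differences of distinct members are infinite. Appendix A.5 shows that beliefs nevertheless cannot be made determinate.

## 4. CONSEQUENCES FOR DECISION MAKING

Under Bewley's (1986) criterion, an act is incomparable with every sure payoff strictly between its lowest and highest expectations over $\mu(s)$. For a regular menu, Theorem 1 identifies $a(P)$ as the best attainable bound on the length of these intervals. Two individuals who both use $\mu^*$ and then select Bayesian beliefs from it can disagree by nearly $a(P)$, and by no more.

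One may instead insist on a single valuation $b(s,\theta)$ for each act.

**COROLLARY 2:** *For a regular menu, $\gamma/2$ is the least $\varepsilon$ for which some valuation rule satisfies*

$$\sup_\theta|b(s,\theta)-Pf_\theta|\le\varepsilon,\qquad P\text{-a.s., for every }P.$$

To attain the bound, report the midpoint of the range of expectations over $\mu^*(s)$. Conversely, given $b$, the set of probabilities whose expectations are all within $\varepsilon$ of $b(s,\cdot)$ defines a valid procedure with ambiguity at most $2\varepsilon$. Theorems 1 and 2 give $2\varepsilon\ge\gamma$.

## APPENDIX: PROOFS

### A.1. *Preliminaries on Strategic Products*

For a finite history $h$ and $E\subset S$, let $E_h=\{s:hs\in E\}$. I use the following facts from Dubins and Savage (1965) and Purves and Sudderth (1976). The strategic product is a finitely additive probability on the Borel subsets of $S$. For every Borel set $E$,

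$$P^\infty(E)=\int P^\infty(E_x)\,dP(x),$$

and $P^\infty(E)$ is the supremum of the probabilities of the closed subsets of $E$.

It follows that finitely many almost sure properties hold together almost surely. Also, an almost sure property holds somewhere in each closed set of positive probability.

The next two lemmas adapt standard martingale arguments; see Shafer and Vovk (2001). Call a function $w$ on histories *$P$-superharmonic* if $\int w(hx)\,dP(x)\le w(h)$ for all $h$.

**LEMMA A.1:** *If $w$ is $P$-superharmonic with values in $[0,1]$, then*

$$P^\infty\{s:w(s^t)=1\text{ for some }t\ge0\}\le w(\emptyset).$$

PROOF: Let $E$ be a closed subset of this open event, and put $v(h)=P^\infty(E_h)$. Suppose $v(\emptyset)>w(\emptyset)$. Since

$$\int(v-w)(hx)\,dP(x)\ge(v-w)(h),$$

we can choose outcomes successively so that $v(s^t)>w(s^t)$ for every $t$. Each $E_{s^t}$ is then nonempty, so $s\in E$ because $E$ is closed. Hence $w(s^t)=1$ for some $t$, which contradicts $v\le1$. *Q.E.D.*

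An *adapted sequence* assigns to every history $h$ a function $g_h:X\to[0,1]$.

**LEMMA A.2:** *Given countably many adapted sequences, $P$-a.s. all of them satisfy*

$$\frac1t\sum_{i\le t}\big[g_{s^{i-1}}(x_i)-Pg_{s^{i-1}}\big]\to0.$$

PROOF: Let $R^j_t$ be the sum for the $j$th sequence. For $\lambda\in\{\pm1/k:k\ge1\}$, the function $\exp(\lambda R_t^j-\lambda^2t)$ is $P$-superharmonic, because $e^y\le1+y+y^2$ for $|y|\le1$.

Let $Z$ be a mixture of these countably many functions with strictly positive weights summing to 1. On histories of length $t$, each function is at most $e^t$. The series thus converges uniformly and can be integrated term by term. So $Z$ is $P$-superharmonic and $Z(\emptyset)=1$.

Apply Lemma A.1 to $\min(Z/L,1)$. The closed set on which $Z$ always stays below $L$ has probability at least $1-1/L$. On that set, $\lambda R_t^j-\lambda^2t$ is bounded above in $t$ for each $j$ and $\lambda$. Therefore $\limsup_t|R_t^j|/t\le1/k$ for all $j$ and $k$. Let $L\to\infty$. *Q.E.D.*

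Write $Y(s)=\{x_1,x_2,\ldots\}$. An *empirical limit* of $s$ is a probability $Q$ obtained as the limit of $\nu^t$ along a free ultrafilter on the set of times. It satisfies $Q(Y(s))=1$, and $Qg$ is the corresponding limit of $\nu^tg$ for every bounded $g$.

The following lemma says that a test passed by $P$ is passed at least as often by the empirical limits of its typical samples.

**LEMMA A.3:** *Let $E\subset S$ be closed and put $v(h)=P^\infty(E_h)$.*

*(a) Suppose $Q(Y)=1$ and $\int v(hx)\,dQ(x)=v(h)$ for all histories $h$ with entries in $Y$. Then $Q^\infty(E\cap Y^{\mathbb N})\ge P^\infty(E)$.*

*(b) For $P$-almost every $s$, every empirical limit $Q$ of $s$ satisfies $Q^\infty(E\cap Y(s)^{\mathbb N})\ge P^\infty(E)$.*

PROOF: (a) Put $w=1-v$ on histories with entries in $Y$, and $w=1$ on the others. This function is $Q$-superharmonic. It reaches 1 along every sample outside $E\cap Y^{\mathbb N}$. Apply Lemma A.1 to $Q$.

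(b) For each finite tuple of times $(i_1,\ldots,i_k)$, including the empty tuple, define an adapted sequence as follows. It equals zero until all these times have passed, and equals $x\mapsto v(x_{i_1},\ldots,x_{i_k},x)$ afterward. By Lemma A.2, almost surely

$$\nu^t v(h\,\cdot)\to Pv(h\,\cdot)=v(h)$$

for every history $h$ with entries in $Y(s)$. Part (a) then applies to every empirical limit. *Q.E.D.*

### A.2. *The Optimal Procedure*

The construction combines bracketing, as in DeHardt (1971), with a transfinite removal process modeled on the oscillation rank of Kechris and Louveau (1990).

Fix a countable base for $\Theta$. Given $p\in\mathcal P$ and a rational $\varepsilon>0$, define closed sets $\Theta_\xi=\Theta_\xi(p,\varepsilon)$ as follows:

- Start with $\Theta_0=\Theta$.
- Obtain $\Theta_{\xi+1}$ by removing every nonempty set $V=O\cap\Theta_\xi$, with $O$ basic, such that $p(u_V-l_V)<\varepsilon$.
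- At limit ordinals, take intersections.

Each strict decrease uses up a new basic set, so the sequence is constant from some countable ordinal on.

Let $\mathcal G(p)$ consist of the functions $u_V$ and $l_V$ for all nonempty $V=O\cap\Theta_\xi(p,\varepsilon)$, as $O$, $\xi$, and $\varepsilon$ vary. This set is countable. Define

$$\mu^*(s)=\{p\in\mathcal P:\nu^tg\to pg\text{ for all }g\in\mathcal G(p)\}.$$

By Lemma A.2, $\mu^*$ is valid. I claim that whenever $P\in\mu^*(s)$,

$$\mu^*(s)=M(P):=\{q:qg=Pg\text{ for all }g\in\mathcal G(P)\}.\tag{A.1}$$

Let $q\in\mu^*(s)$, and suppose $\Theta_\xi(q,\varepsilon)=\Theta_\xi(P,\varepsilon)$. The envelopes used at this stage belong to both $\mathcal G(q)$ and $\mathcal G(P)$. Their expectations under $q$ and $P$ are limits of the same sample averages, so the next stages coincide. By induction, $\mathcal G(q)=\mathcal G(P)$ and $q\in M(P)$. Conversely, if $q\in M(P)$, the same induction gives $\mathcal G(q)=\mathcal G(P)$, and so $q\in\mu^*(s)$. This proves (A.1).

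Now take a rational $\varepsilon>a(P)$. The terminal set of the process for $(P,\varepsilon)$ is empty. Otherwise, all its basic portions, and hence all its portions, would satisfy $P(u_V-l_V)\ge\varepsilon$, contrary to the definition of $a(P)$.

Every $\theta$ is therefore removed at some stage. So there are $l,u\in\mathcal G(P)$ with

$$l\le f_\theta\le u,\qquad P(u-l)<\varepsilon.\tag{A.2}$$

It follows that $\Delta(M(P))\le a(P)$. It also follows that the left side of Theorem 1(iii) is at most $a(P)$ whenever $P\in\mu^*(s)$.

### A.3. *Proof of Theorem 1*

The main step is to show that the menu contains acts whose sample averages follow any prescribed pattern of high and low values.

**LEMMA A.4:** *For $P$-almost every $s$, the following holds. For every $c$ with $0\le c<a(P)$, there are numbers $\alpha,\beta$ with $\beta-\alpha>c$, times $t_1<t_2<\cdots$, and numbers $e_n\to0$ such that each $J\subset\mathbb N$ has an index $\theta_J$ satisfying*

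$$\nu^{t_n}f_{\theta_J}\ge\beta-e_n\quad(n\in J),\qquad \nu^{t_n}f_{\theta_J}\le\alpha+e_n\quad(n\notin J).$$

PROOF: It suffices to treat rational $c$. For each such $c$, I construct countably many adapted sequences. Lemma A.2 is then applied once to all of them.

*Step 1: A portion whose envelopes barely shrink.* Choose a closed set $K$ with

$$m:=\inf_{V\text{ a portion of }K}P(u_V-l_V)>c.$$

Choose $\delta>0$ with $m-2\delta>c$, and a portion $V_0$ with $P(u_{V_0}-l_{V_0})<m+\delta$. Put $\alpha=Pl_{V_0}+\delta$ and $\beta=Pu_{V_0}-\delta$, so that $\beta-\alpha>c$.

For any portion $V\subset V_0$, we have $Pu_V\ge Pl_{V_0}+m$ and $Pl_V\le Pu_{V_0}-m$. Hence

$$Pu_V>\beta,\qquad Pl_V<\alpha.\tag{A.3}$$

*Step 2: Following instructions.* For a binary word $\tau$ and a history $h$ of the same length, define portions $V(\tau,h)$ recursively, starting from $V(\emptyset,\emptyset)=V_0$. Suppose $V=V(\tau,h)$ is defined at length $t-1$, and let $x\in X$. By continuity, the sets

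$$\{\theta\in V:f_\theta(x)>u_V(x)-1/t\},\qquad \{\theta\in V:f_\theta(x)<l_V(x)+1/t\}$$

are portions of $K$. Choose portions $V(\tau1,hx)$ and $V(\tau0,hx)$ of diameter less than $1/t$ whose closures lie in the first and the second set, respectively.

By completeness, each $z\in\{0,1\}^{\mathbb N}$ and each sample $s$ determine a point $\theta(z,s)$ that lies in every $V(z^t,s^t)$. Let $g_i^z$ be the upper envelope of $V(z^{i-1},s^{i-1})$ if $z_i=1$, and its lower envelope if $z_i=0$. For fixed $z$, this is an adapted sequence. Put

$$G_t(z)=\frac1t\sum_{i\le t}g_i^z(x_i).$$

This depends on $z$ only through $z^t$. By construction,

$$|\nu^tf_{\theta(z,s)}-G_t(z)|\le\frac1t\sum_{i\le t}\frac1i.\tag{A.4}$$

*Step 3: Choosing the times.* There are countably many eventually constant sequences $z$. By Lemma A.2 and (A.3), almost surely $\liminf_tG_t(z)\ge\beta$ for all $z$ that are eventually 1, and $\limsup_tG_t(z)\le\alpha$ for all $z$ that are eventually 0. Fix such a sample.

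Set $t_0=0$. There are finitely many binary words of length $t_{n-1}$. We can therefore choose $t_n>t_{n-1}$ so that, for each such word, continuing with ones gives $G_{t_n}>\beta-1/n$ and continuing with zeros gives $G_{t_n}<\alpha+1/n$.

Given $J$, let $z$ equal 1 on the block $(t_{n-1},t_n]$ if $n\in J$, and 0 on that block otherwise. By (A.4), $\theta_J=\theta(z,s)$ has the required properties, with $e_n=1/n+t_n^{-1}\sum_{i\le t_n}1/i$. *Q.E.D.*

PROOF OF PART (ii): We may assume $c\ge0$. Let $E$ be any closed set with $P^\infty(E)>0$. I show that $\Delta(\mu(s'))>c$ for some $s'\in E$.

Fix a sample $s$ that satisfies the conclusions of both Lemma A.3(b) and Lemma A.4. For each free ultrafilter $W$ on $\mathbb N$, let $Q_W$ be the limit of $\nu^{t_n}$ along $W$. If $W\ne W'$, choose $J\in W\setminus W'$. Then

$$Q_Wf_{\theta_J}-Q_{W'}f_{\theta_J}\ge\beta-\alpha>c.\tag{A.5}$$

Each $Q_W$ is an empirical limit of $s$, so $Q_W^\infty$ gives positive probability to the closed set $E\cap Y(s)^{\mathbb N}$. Validity at $Q_W$ supplies a sample $s_W$ in this set with $Q_W\in\mu(s_W)$.

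Since $Y(s)$ is countable, the set contains at most $2^{\aleph_0}$ samples. There are $2^{2^{\aleph_0}}$ free ultrafilters on $\mathbb N$ (Pospíšil (1937)). Hence $s_W=s_{W'}=s'$ for some $W\ne W'$. By (A.5), $\Delta(\mu(s'))>c$. *Q.E.D.*

PROOF OF PARTS (i) AND (iii): By Appendix A.2, $\Delta(\mu^*(s))$ almost surely equals the constant $\Delta(M(P))\le a(P)$. Part (ii) rules out strict inequality, which proves (i). The upper bound in (iii) was derived from (A.2). The lower bound follows from Lemma A.4, with $J$ the set of even integers. *Q.E.D.*

### A.4. *Proof of Theorem 2*

#### A.4.1. *From Independence to Ambiguity*

Let $T$ be uncountable and $(\alpha,\beta)$-independent. After discarding countably many points, we may assume that $T$ has no isolated point. Let $K$ be its closure. Every portion of $K$ contains infinitely many points of $T$.

Given finitely many portions, choose two points of $T$ in each, all distinct. By independence, some outcome makes the first act of each pair at most $\alpha$ and the second at least $\beta$. Thus the sets

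$$\{x:u_V(x)-l_V(x)\ge\beta-\alpha\},\qquad V\text{ a portion of }K,$$

have the finite intersection property. An ultrafilter $P$ containing them satisfies $a(P)\ge\beta-\alpha$.

This proves $\sup_Pa(P)\ge\gamma$. With $\alpha=0$ and $\beta=1$, it also gives the distribution required in Corollary 1.

#### A.4.2. *From Ambiguity to Independence*

Constructing independence on a Cantor set follows the tradition of Rosenthal (1974) and Bourgain, Fremlin, and Talagrand (1978). Related links between measure and independence appear in Marciszewski and Plebanek (2012) and Fuhrmann, Glasner, Jäger, and Oertel (2021). The task here is to keep a common supply of outcomes available to all branches of the construction.

Suppose $a(P)>c\ge0$. Choose a closed set $K$ and $m>c$ such that $P(u_V-l_V)\ge m$ for every portion $V$ of $K$. Choose $N$ with $\eta:=m-c-2/N>0$.

*Step 1: Fixing the levels.* Consider the pairs $\alpha,\beta\in\{0,1/N,\ldots,1\}$ with $\beta-\alpha>c$, and let $R$ be their number. For each pair put

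$$D_V^{\alpha,\beta}=\{x:l_V(x)<\alpha,\ u_V(x)>\beta\}.$$

These sets shrink when $V$ shrinks. Outside their union, $u_V-l_V\le c+2/N$. So the union has probability at least $\eta$ for every portion $V$.

Put $\varepsilon=\eta/R$. There must be a pair $(\alpha,\beta)$ and a portion $V_*$ such that

$$P(D_V^{\alpha,\beta})\ge\varepsilon\quad\text{for all portions }V\subset V_*.$$

Otherwise, shrinking once for each pair would give a portion for which all $R$ probabilities are below $\varepsilon$. Fix this pair and write $D_V=D_V^{\alpha,\beta}$.

*Step 2: A tree of portions.* Call a portion $V$ *$\delta$-stable* if $P(D_V\setminus D_{V'})<\delta$ for all portions $V'\subset V$. Every portion contains a $\delta$-stable one: take a subportion that nearly minimizes $P(D_V)$. Subportions of a $\delta$-stable portion are $\delta$-stable.

Let $\delta_n=\varepsilon4^{-n-1}$. For binary words $\tau$ of length $n$, I construct $\delta_n$-stable portions $V_\tau$ such that

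$$P\Big(\bigcap_{|\tau|=n}D_{V_\tau}\Big)\ge\varepsilon2^{-n}.\tag{A.6}$$

At the root, take any $\delta_0$-stable portion contained in $V_*$.

Suppose level $n$ has been constructed. For *every* choice of two subportions $V_{\tau0},V_{\tau1}$ of each $V_\tau$, stability gives

$$P\Big(\bigcap_{|\rho|=n+1}D_{V_\rho}\Big)\ge\varepsilon2^{-n}-2^{n+1}\delta_n=\varepsilon2^{-n-1}>0.\tag{A.7}$$

Begin with $V_{\tau0}=V_{\tau1}=V_\tau$, and go through the finitely many ways of labeling these $2^{n+1}$ sets "low" or "high." For each labeling, use (A.7) to pick an outcome $x$ that lies in all the current sets $D_{V_\rho}$. Intersect each low $V_\rho$ with $\{\theta:f_\theta(x)<\alpha\}$ and each high $V_\rho$ with $\{\theta:f_\theta(x)>\beta\}$. The results are again portions, so (A.7) remains available for the next labeling.

Finally, shrink each $V_\rho$ so that it is $\delta_{n+1}$-stable, has diameter less than $2^{-n}$, and has closure inside its parent. By (A.7), condition (A.6) holds at level $n+1$. Every labeling of this level is realized by a single outcome throughout the labeled sets. In particular, these sets are pairwise disjoint.

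*Step 3: Conclusion.* By completeness, each infinite branch determines a point of $\Theta$, and distinct branches determine distinct points. Any finitely many of these points lie in distinct sets at some level, where all labelings are realized. They therefore form an uncountable $(\alpha,\beta)$-independent set, and $\gamma\ge\beta-\alpha>c$.

This proves $a(P)\le\gamma$. The statement about determinacy, and Corollary 1, now follow from Theorem 1. *Q.E.D.*

### A.5. *Proof of Theorem 3 and Verification of Example 4*

If the averages converge as stated, the procedure

$$\mu(s)=\{p:\nu^tf_\theta\to pf_\theta\text{ for all }\theta\}$$

is valid and has no ambiguity.

Conversely, suppose $\mu$ makes beliefs determinate, and fix $P$. Choose a closed set $E$ of positive probability on which $P\in\mu(s)$ and $\Delta(\mu(s))=0$. If $Q^\infty(E)>0$, validity gives $Q\in\mu(s)$ for some $s\in E$. Hence

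$$Q^\infty(E)>0\quad\Longrightarrow\quad Qf_\theta=Pf_\theta\text{ for all }\theta.\tag{A.8}$$

By Lemma A.3(b), almost surely every empirical limit satisfies the premise of (A.8). Every cluster value of $\nu^tf_\theta$ is the expectation of $f_\theta$ under some empirical limit. Thus $\nu^tf_\theta\to Pf_\theta$ for all $\theta$. *Q.E.D.*

For Example 4, let $U_\xi$ be a free ultrafilter containing $A_{\xi+1}\setminus A_\xi$. Let $P$ be the limit of $U_\xi$ along an ultrafilter on $\omega_1$ that contains all cocountable sets. Then $P$ is an ultrafilter and $P(A_\eta)=0$ for every $\eta$. If $P(B)=1$, then $B\in U_\xi$ for some $\xi$, so $B$ meets $A_\eta$ for all $\eta>\xi$.

Suppose beliefs could be made determinate. Take $E$ as in (A.8), and put $v(h)=P^\infty(E_h)$. The countably many sets

$$\{x:|v(hx)-v(h)|<1/k\}$$

and their finite intersections have $P$-probability 1. A single $A_\eta$ therefore meets all of them. Let $Q$ be an ultrafilter containing these sets and $A_\eta$. Lemma A.3(a), with $Y=\mathbb N$, gives $Q^\infty(E)>0$. But $Q(A_\eta)=1$, contradicting (A.8). *Q.E.D.*

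### A.6. *Proof of Proposition 1*

First observe that $(\mathcal C_n)$ fails on any family containing an event $B$ outside the algebra $\mathcal A$ generated by $\bigcup_n\mathcal C_n$. Indeed, consider the members of $\mathcal A$ that are contained in $B$ or disjoint from it. No finite collection of them covers $X$, so their complements belong to an ultrafilter of $\mathcal A$. Each member of that ultrafilter meets both $B$ and $X\setminus B$. It therefore has one extension to $2^X$ containing $B$ and another containing $X\setminus B$.

PROOF OF PART (i): The argument is an infinite version of the passage from trees to orders in Hodges (1981). Let $\mathcal D$ be uncountable. For $\mathcal E\subset\mathcal D$ and $Y\subset X$, call $(\mathcal E,Y)$ *large* if the set of traces $\{A\cap Y:A\in\mathcal E\}$ is uncountable. Start with $(\mathcal E_1,Y_1)=(\mathcal D,X)$.

Given a large pair $(\mathcal E_n,Y_n)$, pick $A_n\in\mathcal E_n$. One of $Y_n\cap A_n$ and $Y_n\setminus A_n$ forms a large pair with $\mathcal E_n$. Call it $Y_{n+1}$, and let $c_n$ be the constant value of $1_{A_n}$ on it.

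The traces on $Y_{n+1}$ have two distinct condensation points, which differ at some $y_n\in Y_{n+1}$. Hence

$$\mathcal E_{n+1}=\{A\in\mathcal E_n:1_A(y_n)=1-c_n\}$$

forms a large pair with $Y_{n+1}$.

Pass to a subsequence on which $c_n$ equals a constant $c$. Then $1_{A_n}(y_i)=c$ for $i\ge n$, and $1_{A_n}(y_i)=1-c$ for $i<n$. In particular, the $y_i$ are distinct.

Let $P$ be a free ultrafilter containing $\{y_1,y_2,\ldots\}$. We have $P(A_n)=c$ for all $n$. Every finite sample from this set gives $A_n$ frequency $1-c$ when $n$ is large. So the uniform error is 1 with probability 1, at every sample size.

This proves the first assertion. A learning strategy thus generates a countable algebra, and the opening observation proves the second. *Q.E.D.*

PROOF OF PART (ii): Let $\Theta=\prod_{n\ge1}2^{\{1,\ldots,n\}}$. Identify $X$ with the countable set of tuples $(\theta_1,\ldots,\theta_{n-1},i)$, where $n\ge1$ and $1\le i\le n$. Put

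$$A_\theta=\{(\theta_1,\ldots,\theta_{n-1},i):n\ge1,\ i\in\theta_n\}.$$

The map $\theta\mapsto A_\theta$ is continuous, so its range $\mathcal C$ is compact. Distinct members have finite intersection, so there is no infinite independent subfamily. By Corollary 1, beliefs on $\mathcal C$ can be made determinate.

Suppose $\mathcal C$ is covered by countably many families. By Baire's theorem, the indices belonging to one of them are dense in some cylinder of $\Theta$. That family shatters an $n$-point set $\{(\theta_1,\ldots,\theta_{n-1},i):i\le n\}$ for every large $n$. Thus $\mathcal C$ is not covered by countably many families of finite VC dimension.

On the other hand, a family of VC dimension $d$ has at most $(m+1)^d$ traces on $m$ points (Sauer (1972)). Boolean combinations of a fixed number of its members therefore also form a family of finite VC dimension. So the algebra generated by an increasing sequence of such families is a countable union of families of finite VC dimension. It must omit a member of $\mathcal C$, and the opening observation applies. *Q.E.D.*
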